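# On the Shape of Instruments for Conditional Moment Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that the shape of the sets over which a test of conditional moment inequalities averages the data can determine its rate of local power. When an inequality binds on a smooth part of the boundary of the support of a $d$-dimensional covariate, a variance weighted Kolmogorov-Smirnov (KS) test based on balls detects alternatives at the rate $(\log n/n)^{2/(d+5)}$. No test that is valid without smoothness assumptions improves on this by more than the logarithm. Boxes in general position, and windows centered in the support, give only $(\log n/n)^{1/(d+2)}$. The gap is wide enough that Cramér-von Mises (CvM) tests based on balls can beat KS tests based on boxes. I also characterize the shapes that attain a minimax bound, evaluated at sample size $n/\log n$, for every distribution of a bounded covariate and every Hölder class. They are exactly the shapes that can fill a fixed fraction of every spherical cap while staying inside the sphere.

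## 1 Introduction

This paper asks whether the shape of the instruments matters for inference on a parameter $\theta\in\Theta$ that satisfies

$$E(m(W_i,\theta)\mid X_i)\ge 0\quad a.s.$$

The function $m$ is known and has $d_Y$ components, $X_i$ takes values in $\mathbb R^d$, and the observations $(X_i,W_i)$, $i=1,\dots,n$, are iid with distribution $P$. The values of $\theta$ that satisfy these inequalities form the identified set $\Theta_0=\Theta_0(P)$. A confidence region is obtained by testing $\theta\in\Theta_0$ for each $\theta$, so its accuracy depends on the power of the tests just outside $\Theta_0$.

The usual tests average $m(W_i,\theta)$ over the observations with $X_i$ in a set $B$, which I call a *window*. They do this for many windows and reject when the averages are too negative. A KS statistic takes the most negative average, while a CvM statistic takes an $L_p$ norm of the negative parts. Armstrong (2018) compares the two when the inequalities bind at finitely many interior points of the support of $X_i$, and finds that KS tests have the faster rate. His rates are the same for every shape of window. This suggests that the choice between, say, balls and cubes affects only constants.

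I show that it can affect rates, and by more than the choice between KS and CvM does. Suppose that an inequality binds at a smooth point of the boundary of the support. Under the conditions of Section 4, the distances at which the tests detect alternatives are as follows.

| Statistic and windows | Bounded weights | Variance weights |
|---|---|---|
| KS, boxes or windows centered in the support | $n^{-1/(2d+2)}$ | $(\log n/n)^{1/(d+2)}$ |
| CvM, balls | $n^{-1/[d+3+(d+1)/p]}$ | $n^{-2/[d+5+2(d+1)/p]}$ |
| KS, balls | $n^{-1/(d+3)}$ | $(\log n/n)^{2/(d+5)}$ |

For $d\ge2$ and $p$ large enough, the second row is faster than the first. The last entry is optimal up to its logarithm.

One might suspect that the best shape depends on the support, so that balls happen to suit this case and some other shape would suit the next. The main result, Theorem 5.2, shows otherwise. The variance weighted KS test based on balls is minimax, up to a factor of order at most $\sqrt{\log n}$, for *every* distribution of a bounded covariate and every Hölder class. No density, dimension or regularity of the support is needed. The theorem also gives a geometric condition that is necessary and sufficient for a class of convex windows to attain the same bound. Smooth bodies with positive curvature satisfy it, while boxes and fixed polytopes do not.

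As an example, take the interval regression model of Manski and Tamer (2002). An unobserved outcome with conditional mean $(1,X_i')\theta$ lies between the observed bounds $W_i^L$ and $W_i^H$, which gives

$$m(W_i,\theta)=\big(W_i^H-(1,X_i')\theta,\ (1,X_i')\theta-W_i^L\big)'.$$

If the conditional means of the bounds are linear, an isolated contact with the regression function can occur only on the boundary of the support. Boundary contact is therefore the relevant case in the simplest version of this model.

Sections 1.1 and 1.2 define the tests and discuss earlier work. Section 2 explains the results informally, and Section 3 states the assumptions. Section 4 derives local power at the boundary. Section 5 treats arbitrary covariate distributions, and Section 6 concludes. The appendices contain auxiliary results and proofs.

### 1.1 Definition of Test Statistics

Let $E_n$ denote a sample mean, let $|t|_-=\max\{-t,0\}$, and let $\vee$ denote the maximum. For a class $\mathcal B$ of windows and a measure $\mu$ on $\mathcal B$, the KS and CvM statistics are

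$$T_{n,\infty}(\theta)=\max_j\sup_{B\in\mathcal B}\big|\omega_j(\theta,B)E_nm_j(W_i,\theta)1_B(X_i)\big|_-,$$

$$T_{n,p}(\theta)=\Big[\int\sum_{j=1}^{d_Y}\big|\omega_j(\theta,B)E_nm_j(W_i,\theta)1_B(X_i)\big|_-^p\,d\mu(B)\Big]^{1/p},\qquad 1\le p<\infty.$$

*Bounded weights* are $\omega_j=1$. *Variance weights* are

$$\omega_j(\theta,B)=(\hat\sigma_j(\theta,B)\vee\sigma_n)^{-1},\qquad \sigma_n=\sqrt{\log n/n},$$

where $\hat\sigma_j^2=E_n(m_j1_B)^2-(E_nm_j1_B)^2$.

The variance weighted KS test rejects when $T_{n,\infty}(\theta)>\bar c\,\sigma_n$ for a constant $\bar c$. Each of the other tests rejects when $\sqrt n$ times its statistic exceeds a critical value $\hat c_n$.

### 1.2 Related Literature

The statistics above are not new. Andrews and Shi (2013) study CvM and KS tests with bounded weights, with cubes and boxes as their leading windows. Armstrong (2014) introduces the truncated variance weights and allows general instruments, including balls. Armstrong and Chan (2016) use boxes contained in the convex hull of the data. Chetverikov (2018) uses kernels centered at observations.

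Armstrong (2014) and Armstrong and Chan (2016) obtain the rate $(\log n/n)^{\gamma/(2\gamma+d)}$ when the conditional mean grows at most like $\|x-x_0\|^\gamma$ near a contact point $x_0$. At a boundary point with nonzero gradient this requires $\gamma\le1$, however smooth the conditional mean is. The resulting rate $(\log n/n)^{1/(d+2)}$ is, to my knowledge, the best previously established there for tests that are valid without smoothness. Chetverikov (2018) proves minimax optimality for regular covariate distributions and alternatives that are sufficiently flat at their extremum. Armstrong (2018) excludes boundary contact and, in his Appendix A.4, leaves it for future work. His ranking of KS above CvM continues to hold below when both statistics use balls. It is the comparison across shapes that can go the other way.

Multiscale tests of nonnegativity, and the use of the least favorable alternative as a kernel, appear in Dümbgen and Spokoiny (2001). Datta and Sen (2021) treat a multivariate white noise model. The benchmark in Section 5 is a one-sided version of the modulus of continuity of Donoho and Liu (1991). Small caps are a standard tool in convex geometry (Bárány and Larman, 1988), and Han and Wellner (2016) show that the shape of the support changes minimax rates in convex regression.

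The lower bounds here concern tests whose level does not rely on smoothness of the conditional mean. They do not apply to procedures that use assumed smoothness to control bias, such as the series and higher order kernel versions of Chernozhukov, Lee and Rosen (2013).

## 2 Intuition for the Results

Let $X_i$ be uniform on the unit ball, and suppose that the conditional mean is $1-e'x-r$ for a unit vector $e$ and a small $r>0$. The inequality fails on a cap of depth $r$ and width of order $\sqrt r$, which has probability of order $r^{(d+1)/2}$. A window is useful only if its intersection with the support stays roughly within this cap. If that intersection has probability $\pi$, the $t$-statistic has mean of order $-r\sqrt{n\pi}$.

A ball centered in the support must have radius of order $r$, which gives $\pi\approx r^d$. A box may hang over the edge of the support. If $e$ is oblique to its sides, however, only a corner enters, and again $\pi\approx r^d$. A ball of fixed radius that is centered *outside* the support cuts out a lens with $\pi\approx r^{(d+1)/2}$. Solving $r\sqrt{n\pi}=1$ gives $n^{-1/(d+2)}$ in the first two cases and $n^{-2/(d+5)}$ in the third.

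A CvM statistic also depends on how many windows are useful. The center of a useful ball can move freely along $e$ and by about $\sqrt r$ in the other directions, and its radius can then move by about $r$. These balls have measure of order $r^{(d+1)/2}$, so the CvM statistic loses a factor $r^{(d+1)/(2p)}$. For large $p$ this costs less than using the wrong shape.

To see why balls suit every support, let $X_i$ have an arbitrary distribution $Q$ with compact support. Consider conditional means $f$ on $\mathbb R^d$ that have a $K$-Lipschitz gradient and satisfy $f(x_0)\le-r$ at some point $x_0$ of the support. The quadratic

$$q(x)=f(x_0)+\nabla f(x_0)'(x-x_0)+\tfrac K2\|x-x_0\|^2$$

lies above $f$ and belongs to the same class. By the Cauchy-Schwarz inequality, the nonnegative instrument $g$ that maximizes $-\int qg\,dQ/(\int g^2dQ)^{1/2}$ is $g=|q|_-$. This instrument does at least as well against $f$ as against $q$. It is a spherical Epanechnikov kernel centered at $x_0-\nabla f(x_0)/K$, a point that may be far from the support. Whatever $Q$ is, the hardest alternatives are thus violated on balls.

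## 3 Assumptions

Throughout, $X_i$ takes values in the closed unit ball $\mathbb U$, which is a normalization for a bounded covariate. Its distribution is $Q$ and its support is $\mathcal X$. I assume that $|m_j(W_i,\theta)|\le\overline Y$ for a constant $\overline Y\ge1$, and write $\bar m_j(\theta,x)=E(m_j(W_i,\theta)\mid X_i=x)$. Suprema over windows are assumed to be measurable. The notation $a\asymp b$ means that each side is at most a constant times the other.

### 3.1 Assumptions on Windows and Critical Values

**Assumption 3.1.** $\mathcal B$ is a nonempty class of compact convex sets with nonempty interior, and it has finite Vapnik-Chervonenkis (VC) dimension.

This holds for balls, ellipsoids, boxes, and polytopes with a bounded number of facets. Boxes and cubes always have sides parallel to the coordinate axes.

**Assumption 3.2.** The constant $\bar c$ exceeds the constant $A$ of Lemma A.1. The critical values $\hat c_n$ lie in a fixed compact subset of $(0,\infty)$ with probability approaching one.

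Both assumptions are maintained from now on. The condition on $\hat c_n$ says, as in Armstrong (2018), that it has the order of a least favorable critical value. The condition on $\bar c$ makes the size of the variance weighted KS test at most $6d_Y/n$ for $n\ge16$, with no smoothness restriction on the null.

### 3.2 Conditions on the Data Generating Process

The next two assumptions are used only in Section 4. They concern a fixed $P$ and a sequence $\theta_n=\theta_0+r_na$, where $r_n>0$ and $r_n\to0$.

**Assumption 3.3.** The following hold for some $x_0\in\mathcal X$, $\kappa\in\{1,\dots,d\}$ and $\eta>0$.

(i) $\mathcal X$ is convex, and $X_i$ has a density that is bounded away from zero and infinity on $\mathcal X$.

(ii) Near $x_0$, $\mathcal X$ coincides with $\{x:b_1(x)\ge0,\dots,b_\kappa(x)\ge0\}$. The functions $b_k$ are twice continuously differentiable, vanish at $x_0$, and have linearly independent gradients there.

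(iii) The function $f_0=\bar m_1(\theta_0,\cdot)$ is twice continuously differentiable on a neighborhood of $\mathcal X$. It satisfies $f_0(x_0)=0$ and $f_0(x)\ge\eta\|x-x_0\|^2$ on $\mathcal X$, and $\nabla f_0(x_0)=\sum_k\lambda_k\nabla b_k(x_0)$ with every $\lambda_k>0$.

(iv) For $\theta$ near $\theta_0$ and $x\in\mathcal X$, we have $\bar m_j(\theta,x)\ge\eta$ for $j\neq1$, and $\operatorname{var}(m_j(W_i,\theta)\mid X_i=x)\ge\eta$ for all $j$.

(v) For $\theta$ near $\theta_0$ and $x\in\mathcal X$, $\bar m_1$ has a derivative $\bar m_{\theta,1}(\theta,x)$ in $\theta$ that is continuous in $(\theta,x)$, and $\bar m_{\theta,1}(\theta_0,x_0)a<0$.

A smooth boundary point has $\kappa=1$, and a vertex has $\kappa=d$. Part (iii) states that $x_0$ is a nondegenerate constrained minimum with positive Lagrange multipliers. Part (v) places $\theta_n$ outside the identified set.

For CvM statistics I use balls, indexed by their center $\tilde x$ and radius $h$.

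**Assumption 3.4.** The measure $\mu$ has bounded support and a bounded continuous Lebesgue density $f_\mu(\tilde x,h)$ on $\mathbb R^d\times[0,\infty)$, with $f_\mu(x_0,0)>0$.

This is the condition on $\mu$ in Armstrong (2018), together with positivity at the contact point.

### 3.3 Primitive Conditions for Interval Regression

Write $\theta=(\theta_1,\theta_2')'$ for the intercept and slope, and take $\Theta$ to be a large ball.

**Theorem 3.1.** *Suppose that $X_i$ has a density bounded away from zero and infinity on $\mathbb U$. Suppose that $W_i^L$ and $W_i^H$ are bounded, have conditional variances bounded away from zero, and have conditional means $(1,x')\theta^*-\Delta$ and $(1,x')\theta^*+\Delta$, where $\Delta>0$. Then*

$$\Theta_0=\{\theta^*+t:\ |t_1|+\|t_2\|\le\Delta\}.$$

*At every boundary point with $t_1\ne0$ and $t_2\neq0$, Assumption 3.3 holds, after ordering the moments, with $\kappa=1$ and $a=(\operatorname{sign}t_1,0')'$.*

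*Proof.* The conditional means of the two moments are $\Delta\mp(t_1+t_2'x)$, which gives $\Theta_0$. By symmetry let $t_1>0$. Put $x_0=t_2/\|t_2\|$ and $b_1(x)=1-\|x\|^2$. On $\mathbb U$,

$$f_0(x)=\|t_2\|(1-x_0'x)\ge\|t_2\|\,\|x-x_0\|^2/2,$$

and $\nabla f_0(x_0)=(\|t_2\|/2)\nabla b_1(x_0)$. The other conditional mean is at least $2t_1$. The remaining conditions are immediate. ∎

## 4 Local Power Results

Say that a test *has rate* $\rho_n$ if there are constants $0<c<C$ such that its probability of rejecting $\theta_n$ tends to zero when $r_n\le c\rho_n$ and to one when $r_n\ge C\rho_n$.

### 4.1 A Bound for All Tests

**Theorem 4.1.** *Let Assumption 3.3 hold. Consider tests of $\theta_n\in\Theta_0$ that have asymptotic level $\alpha$ uniformly over the distributions $P'$ with $X_i\sim Q$, $1/2\le dP'/dP\le2$ and $\theta_n\in\Theta_0(P')$. If $r_n=o(n^{-2/(d+\kappa+4)})$, the limit superior of their power under $P$ is at most $\alpha$.*

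The bound applies even to tests designed with knowledge of $P$.

### 4.2 Statistics Based on Balls

**Theorem 4.2.** *Let Assumptions 3.3 and 3.4 hold, and let $\mathcal B$ be the class of all balls. The tests have the following rates.*

| | Bounded weights | Variance weights |
|---|---|---|
| KS | $n^{-1/(d+\kappa+2)}$ | $(\log n/n)^{2/(d+\kappa+4)}$ |
| CvM | $n^{-1/[d+\kappa+2+(d+2-\kappa)/p]}$ | $n^{-2/[d+\kappa+4+2(d+2-\kappa)/p]}$ |

The variance weighted KS test meets the bound of Theorem 4.1 up to a logarithm, without knowledge of the support, of $x_0$ or of $\kappa$.

For CvM statistics, a sharper corner makes the violation less probable but allows more balls to isolate it. With variance weights and $p=2$, the two effects cancel exactly, and the rate is $n^{-1/(d+3)}$ for every $\kappa$.

### 4.3 Statistics Based on Boxes or Centered Windows

**Theorem 4.3.** *Let Assumption 3.3 hold, and suppose that either*

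*(a) $\mathcal B$ is the class of all boxes or of all cubes, $\kappa=1$, and no coordinate of $\nabla f_0(x_0)$ is zero, or*

*(b) $\mathcal B$ is the class of balls, or of cubes, whose centers lie in $\mathcal X$.*

*Then the KS test has rate $n^{-1/(2d+2)}$ with bounded weights and $(\log n/n)^{1/(d+2)}$ with variance weights.*

The loss is present in the population moments themselves. The proof shows that $|Em_j(W_i,\theta_n)1_B(X_i)|_-/\sqrt{Q(B)}$ is at most a constant times $r_n^{(d+2)/2}$ for all of these windows. At the distance where balls detect the alternative, this is $o(n^{-1/2})$ whenever $\kappa<d$.

Comparing exponents gives the following.

**Corollary 4.1.** *Let Assumptions 3.3 and 3.4 hold with $d\ge2$ and $\kappa=1$. The CvM test based on balls has a polynomially faster rate than each KS test in Theorem 4.3 with the same weights, provided that*

$$p>\frac{d+1}{d-1}\ \text{ for bounded weights},\qquad p>\frac{2(d+1)}{d-1}\ \text{ for variance weights}.$$

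With bounded weights and four or more covariates, the ordinary quadratic CvM test based on balls therefore beats the KS test based on boxes. In the model of Theorem 3.1, this happens at almost every point of the boundary of the identified set.

## 5 Minimax Results for Arbitrary Covariate Distributions

This section drops Assumptions 3.3 and 3.4, and allows $Q$ to be any distribution on $\mathbb U$. I first fix $\theta$ and consider a single moment $Y_i=m(W_i,\theta)$. Section 5.3 returns to the parameter.

### 5.1 A Lower Bound

For $\gamma>0$, let $k$ be the largest integer strictly below $\gamma$. Let $\mathcal F_\gamma(K)$ contain the functions on $\mathbb U$ whose partial derivatives of orders $0,\dots,k$ are bounded by $K$, and whose partial derivatives of order $k$ are Hölder continuous with exponent $\gamma-k$ and constant $K$.

Let $\mathcal P_\gamma(K)$ contain all distributions of $(X_i,Y_i)$ with $|Y_i|\le\overline Y$ and $E(Y_i\mid X_i)=f(X_i)$ for some $f\in\mathcal F_\gamma(K)$. The size of the violation is $V(P)=\max_{x\in\mathcal X}|f(x)|_-$. Define

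$$\delta_\gamma(\varepsilon,Q)=\sup\Big\{\max_{x\in\mathcal X}|f(x)|_-:\ f\in\mathcal F_\gamma(1),\ \int|f|_-^2\,dQ\le\varepsilon^2\Big\}.$$

This is nondecreasing in $\varepsilon$ and positive for $\varepsilon>0$. Dividing $f$ by $L$ shows that

$$\delta_\gamma(L\varepsilon,Q)\le L\,\delta_\gamma(\varepsilon,Q)\qquad\text{for }L\ge1.\tag{1}$$

**Theorem 5.1.** *Fix $Q$, $\gamma$, $n$ and $t\in(0,1]$. Suppose that a test has level $\alpha$ whenever $X_i\sim Q$, $Y_i\in\{-1,1\}$ and $E(Y_i\mid X_i)\ge0$. Then its power is at most $\alpha+t$ under some $P\in\mathcal P_\gamma(1)$ with $X_i\sim Q$ and*

$$V(P)\ge(t/2)\,\delta_\gamma(n^{-1/2},Q).$$

### 5.2 Characterization of the Optimal Shapes

Call $\mathcal B$ *universally optimal at* $\gamma$ if, for every $K$, there is a $C$ such that the power of its variance weighted KS test tends to one uniformly over

$$\{P\in\mathcal P_\gamma(K):\ V(P)\ge C\,\delta_\gamma(\sigma_n,Q_P)\},\tag{2}$$

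where $Q_P$ is the distribution of $X_i$ under $P$. Such a test attains the bound of Theorem 5.1 with $n/\log n$ in place of $n$, and one constant serves for all covariate distributions. By (1), it is within a factor of order $\sqrt{\log n}$ of the best test that knows $Q$ and $\gamma$.

Say that $\mathcal B$ *fills caps* if there is a $\zeta>0$ with the following property. For every closed ball $D$ and closed half-space $H$, some $B\in\mathcal B$ satisfies

$$B\subseteq D\qquad\text{and}\qquad\operatorname{vol}(B\cap H)\ge\zeta\operatorname{vol}(D\cap H).$$

**Theorem 5.2.** *Suppose that $\mathcal B$ is closed under translations and positive dilations. The following are equivalent.*

*(i) $\mathcal B$ fills caps.*

*(ii) $\mathcal B$ is universally optimal at every $\gamma>0$.*

*(iii) $\mathcal B$ is universally optimal at $\gamma=2$.*

*At $\gamma\le1$, every such class is universally optimal.*

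Shape therefore begins to matter only when the conditional mean has a gradient to exploit. The condition is easy to check for the usual classes.

**Theorem 5.3.** *(a) The translates and dilates of a convex body fill caps if its boundary is twice continuously differentiable with positive principal curvatures.*

*(b) If $d\ge2$, the class of all boxes does not fill caps. Neither do the translates and dilates of any fixed polytope.*

Giving each coordinate its own bandwidth thus does not repair boxes, while one bandwidth is enough for balls.

### 5.3 Minimax Rates for Interval Regression

Let $\Theta$ be a closed ball about the origin with radius at least one. Let $\mathcal P(Q)$ contain the distributions for the interval regression model that satisfy three conditions:

- $X_i\sim Q$ and $-1\le W_i^L\le W_i^H\le1$.
- The conditional means of both bounds are in $\mathcal F_\gamma(1)$.
- Some $\theta^*\in\Theta$ has $\bar m_j(\theta^*,x)\ge1/4$ on $\mathcal X$ for $j=1,2$.

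**Theorem 5.4.** *(a) For some $C$, the variance weighted KS test based on balls has power tending to one uniformly over all $Q$, all $P\in\mathcal P(Q)$ and all $\theta\in\Theta$ with $\operatorname{dist}(\theta,\Theta_0(P))\ge C\delta_\gamma(\sigma_n,Q)$.*

*(b) Let $t\in(0,1/2]$. Suppose that a test of $0\in\Theta_0$ has level $\alpha$ over all null distributions with $X_i\sim Q$ and $-1\le W_i^L\le W_i^H\le1$. Then its power is at most $\alpha+t$ under some $P\in\mathcal P(Q)$ with $\operatorname{dist}(0,\Theta_0(P))\ge(t/3)\delta_\gamma(n^{-1/2},Q)$.*

*(c) If $\gamma\ge2$ and $Q$ has a density bounded away from zero and infinity on $\mathbb U$, then $\delta_\gamma(\varepsilon,Q)\asymp\varepsilon^{4/(d+5)}$ as $\varepsilon\to0$.*

For such covariates and smooth bounds, the minimax rate for $\theta$ is therefore $n^{-2/(d+5)}$, up to a logarithm. It is determined by boundary contact, since an interior tangency allows the faster rate $n^{-2/(d+4)}$.

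## 6 Conclusion

With more than one covariate, the shape of the instruments can change the rate of local power, and the effect can outweigh the difference between KS and CvM statistics. The results favor a variance weighted KS statistic based on balls whose centers are allowed to leave the support. This one choice is nearly minimax for every covariate distribution and every Hölder class.

The results concern rates, and the constant $\bar c$ is conservative. A logarithmic loss is unavoidable for some covariate distributions (see Chetverikov, 2018). I have not determined the distributions for which it can be removed.

## Appendix A: Auxiliary Results

In the appendices, $c$ and $C$ are positive constants whose values may change from line to line.

I use Theorem 6 of Maurer and Pontil (2009) in the following form. Let $n\ge16$, and suppose that a class of functions with values in $[0,1]$ has at most $N$ distinct restrictions to any $2n$ points. With probability at least $1-1/n$, every $\varphi$ in the class satisfies

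$$E\varphi-E_n\varphi\le\sqrt{\frac{18s_n^2(\varphi)\log(10Nn)}{n}}+\frac{15\log(10Nn)}{n-1},$$

where $s_n^2$ is the unbiased sample variance.

**Lemma A.1.** *There is a constant $A$, depending only on $\overline Y$ and the VC dimension of $\mathcal B$, with the following property. For every $P$, $\theta$ and $n\ge16$, with probability at least $1-6d_Y/n$, all $j$ and $B$ satisfy*

$$|(E_n-E)m_j1_B|\le A\sigma_n(\hat\sigma_j\vee\sigma_n),\tag{3}$$

$$\hat\sigma_j\vee\sigma_n\le A\big(\sqrt{Q(B)}\vee\sigma_n\big).\tag{4}$$

*If $\operatorname{var}(m_j\mid X_i)\ge\eta>0$, then on the same event*

$$\hat\sigma_j\vee\sigma_n\ge c\big(\sqrt{Q(B)}\vee\sigma_n\big),\tag{5}$$

*where $c$ depends only on $\overline Y$, the VC dimension and $\eta$.*

*Proof.* Apply the inequality above, after rescaling, to the classes $\{1_B\}$, $\{m_j1_B\}$ and $\{m_j^21_B\}$ and to their negatives. There are at most $6d_Y$ classes, and Sauer's lemma bounds $N$ by a power of $n$. With the stated probability, every function $\varphi$ in these classes satisfies

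$$|(E_n-E)\varphi|\le C\sigma_n(s_n(\varphi)\vee\sigma_n).$$

This gives (3).

Each of these functions has $s_n(\varphi)\le C\sqrt{E_n1_B}$. Taking $\varphi=1_B$ and solving the resulting inequality gives $\sqrt{E_n1_B}\le C(\sqrt{Q(B)}\vee\sigma_n)$. This proves (4), and it also gives

$$|\hat\sigma_j^2-\operatorname{var}(m_j1_B)|\le C\sigma_n\big(\sqrt{Q(B)}\vee\sigma_n\big).$$

Since $\operatorname{var}(m_j1_B)\ge\eta Q(B)$, we have $\hat\sigma_j^2\ge\eta Q(B)/2$ when $\sqrt{Q(B)}$ exceeds a large multiple of $\sigma_n$. Otherwise (5) holds because of the truncation. ∎

**Lemma A.2.** *(a) If $R$ is a convex body and $q$ is a polynomial of degree at most two, then $\sup_R|q|\le C\operatorname{vol}(R)^{-1}\int_R|q|$, where $C$ depends only on $d$.*

*(b) If $R\subseteq Z$ are convex bodies with $Z=-Z$ and $\operatorname{vol}(R)\ge\zeta\operatorname{vol}(Z)$, then $R$ contains a translate of $cZ$, where $c$ depends only on $d$ and $\zeta$.*

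*Proof.* By John's theorem, an affine map places any convex body between $\mathbb U$ and $d\,\mathbb U$, and the map can be taken to be linear if the body is symmetric. Both claims are invariant under these maps.

For (a), normalize $R$ in this way. The claim then follows from the equivalence of the norms $\sup_{d\mathbb U}|q|$ and $\int_{\mathbb U}|q|$ on a finite dimensional space.

For (b), normalize $Z$. The volume of $R$ is then bounded below, and its surface area is at most that of $d\,\mathbb U$. The inradius of a convex body is at least its volume divided by its surface area. So $R$ contains a ball of radius bounded below, and hence a translate of $cZ$. ∎

## Appendix B: Proofs for Section 4

Write $u=x-x_0$, $f_r=\bar m_1(\theta_0+ra,\cdot)$ and $\nu=(d+\kappa)/2$. Let $v=s\nabla f_0(x_0)$, where $s>0$ is a fixed small number chosen in the proof of Lemma B.2. Define

$$\ell(x)=v'u+\|u\|^2,\qquad S_r=\{x\in\mathcal X:\ell(x)\le r\}.$$

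Let $\mathcal N$ be the span of the gradients $\nabla b_k(x_0)$. All statements are for $r$ sufficiently small.

**Lemma B.1.** *(a) On $\mathcal X$, we have $v'u\ge0$ and $f_r\ge c\ell-Cr$. On $S_{cr}$, we have $f_r\le-cr$.*

*(b) $Q(S_r)\asymp r^\nu$. Also, $|w'u|\le C\|w\|\ell(x)$ for $w\in\mathcal N$ and $x\in\mathcal X$.*

*(c) If $B$ is a window with $\int_Bf_r\,dQ<0$, then $\emptyset\ne B\cap\mathcal X\subseteq S_{Cr}$.*

*Proof.* (a) The point $x_0$ minimizes $f_0$ over a convex set, so $v'u\ge0$. Taylor's theorem gives $|sf_0-v'u|\le C\|u\|^2$. Together with $f_0\ge\eta\|u\|^2$, this shows that $f_0\asymp\ell$ on $\mathcal X$. By the mean value theorem, $(f_r-f_0)/r$ is bounded on $\mathcal X$ and is at most $-c$ near $x_0$. Both claims about $f_r$ follow.

(b) Near $x_0$ we have $s\sum_k\lambda_kb_k(x)=v'u+O(\|u\|^2)$. Hence $\ell\asymp\sum_kb_k+\|u\|^2$ on $\mathcal X$ near $x_0$.

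Let $y$ be the projection of $u$ on $\mathcal N^\perp$. The map $x\mapsto(b_1,\dots,b_\kappa,y)$ is a diffeomorphism near $x_0$. In these coordinates $\mathcal X$ is $\{b\ge0\}$, and $\ell\asymp\sum_kb_k+\|y\|^2$ on it. Since $\|u\|^2\le r$ on $S_r$, this gives $Q(S_r)\asymp r^\kappa r^{(d-\kappa)/2}=r^\nu$.

Finally, $|\nabla b_k(x_0)'u|\le b_k(x)+C\|u\|^2\le C\ell(x)$ on $\mathcal X$ near $x_0$. On the rest of $\mathcal X$, $\ell$ is bounded away from zero.

(c) The set $R=B\cap\mathcal X$ is convex and has positive volume. By (a) and the bounds on the density, the Lebesgue average of $\ell$ over $R$ is at most $Cr$. Since $\ell\ge0$ on $R$, Lemma A.2(a) gives $\sup_R\ell\le Cr$. ∎

**Lemma B.2.** *(a) The balls with $S_r\subseteq B\cap\mathcal X\subseteq S_{5r}$ have $\mu$-measure at least $cr^{(d+2-\kappa)/2}$.*

*(b) The balls with $\emptyset\neq B\cap\mathcal X\subseteq S_r$ have $\mu$-measure at most $Cr^{(d+2-\kappa)/2}$.*

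*Proof.* (a) Let $w=w_1+w_2$, where $w_1\in\mathcal N$, $w_2\in\mathcal N^\perp$, $\|w_1\|\le\varepsilon$ and $\|w_2\|\le\varepsilon\sqrt r$. For a small fixed $\varepsilon$, Lemma B.1(b) gives

$$|w'u|\le C\varepsilon\ell+\varepsilon(r+\|u\|^2)/2\le(\ell+r)/4\qquad\text{on }\mathcal X.$$

For $t\in[2r,3r]$, the set $B=\{x:\ell(x)+w'u\le t\}$ therefore satisfies $S_r\subseteq B\cap\mathcal X\subseteq S_{5r}$. This set is the ball with

$$\tilde x=x_0-(v+w)/2,\qquad h=(t+\|v+w\|^2/4)^{1/2}.$$

Choose $s$, and then $\varepsilon$, so small that $f_\mu\ge f_\mu(x_0,0)/2$ at all these points. The centers fill a set of volume at least $cr^{(d-\kappa)/2}$. For each center, the radii fill an interval of length at least $cr$.

(b) Take such a ball with $(\tilde x,h)$ in the support of $\mu$, and let $y$ be the point of $\mathcal X$ nearest to $\tilde x$. Then $y\in S_r$, so $\|y-x_0\|\le\sqrt r$.

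The Lagrange condition gives $\tilde x-y=\sum_k\tau_k\nabla b_k(y)$. The $\tau_k$ are bounded, because $\tilde x$ is bounded and the gradients are uniformly linearly independent near $x_0$. So $\tilde x$ is within $C\sqrt r$ of $x_0+\mathcal N$, and the possible centers have volume at most $Cr^{(d-\kappa)/2}$.

Fix an interior point $z$ of $\mathcal X$, so that $v'(z-x_0)>0$. With $t=\min\{1,(h-\|\tilde x-y\|)/2\}$, the point $y+t(z-y)$ lies in $B\cap\mathcal X\subseteq S_r$. This gives $t\,v'(z-x_0)\le r$. Hence $0\le h-\|\tilde x-y\|\le Cr$, which confines $h$ to an interval of length $Cr$ for each center. ∎

**Lemma B.3.** *Suppose that, for some $\xi>0$ and all small $r$,*

*(L) some window has $Q(B)\ge cr^\xi$ and $f_r\le-cr$ on $B\cap\mathcal X$, and*

*(U) every window with $\int_Bf_r\,dQ<0$ has $Q(B)\le Cr^\xi$.*

*Then the KS test has rate $n^{-1/(2+2\xi)}$ with bounded weights and $(\log n/n)^{1/(2+\xi)}$ with variance weights.*

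*Proof.* Write $r=r_n$. Only the first moment can have a negative expectation, and $f_r\ge-Cr$.

Consider variance weights. By (3), (5) and (U), with probability approaching one,

$$T_{n,\infty}\le A\sigma_n+Cr^{1+\xi/2}.$$

Since $\bar c>A$, the power tends to zero if $r^{1+\xi/2}$ is at most a small multiple of $\sigma_n$. If instead $r^{1+\xi/2}\ge\sigma_n$, the window in (L) eventually has $Q(B)\ge\sigma_n^2$, because $r\to0$. Then (3) and (4) give $T_{n,\infty}\ge cr^{1+\xi/2}-A\sigma_n$. So the power tends to one if $r^{1+\xi/2}$ is at least a large multiple of $\sigma_n$.

With bounded weights, (L) and (U) give $\bar T_n:=\sup_B|\int_Bf_r\,dQ|_-\asymp r^{1+\xi}$. It remains to show that $\sqrt n(T_{n,\infty}-\bar T_n)=o_P(1)$.

Fix $\varepsilon>0$. The density is bounded and $f_r\ge\eta\|u\|^2-Cr$. So, for large $n$, the population moments of all windows with $Q(B)\ge\varepsilon$ exceed a positive constant. By (3), their sample moments are all positive with probability approaching one.

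For the other windows, symmetrization and the contraction principle give

$$E\sup_{Q(B)<\varepsilon}\sqrt n\,|(E_n-E)m_j1_B|\le2\overline Y\,E\sup_{Q(B)<\varepsilon}\Big|n^{-1/2}\sum_{i=1}^n\epsilon_i1_B(X_i)\Big|,$$

where the $\epsilon_i$ are independent random signs. The right side tends to zero as $n\to\infty$ and then $\varepsilon\to0$, by the asymptotic equicontinuity of VC classes (van der Vaart and Wellner, 1996, Sections 2.5 and 2.6). ∎

*Proof of Theorem 4.1.* Let $r=r_n$, and define

$$\frac{dP'}{dP}=1+\frac{|f_r(X_i)|_-\,[m_1(W_i,\theta_n)-f_r(X_i)]}{\operatorname{var}(m_1(W_i,\theta_n)\mid X_i)}.$$

This density is $1+O(r)$ uniformly, and it leaves the distribution of $X_i$ unchanged. Under $P'$, the first conditional mean is $f_r+|f_r|_-\ge0$. The others change by $O(r)$ and remain positive. So $\theta_n\in\Theta_0(P')$.

The Kullback-Leibler divergence of $P'$ from $P$ is at most $E(dP'/dP-1)^2$, which is at most $Cr^{2+\nu}$ by Lemma B.1. By Pinsker's inequality, the total variation distance between the distributions of the two samples is at most $C(nr^{2+\nu})^{1/2}$, and this tends to zero. ∎

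*Proof of Theorem 4.2.* For the KS tests, apply Lemma B.3 with $\xi=\nu$. The ball $\{\ell\le cr\}$ gives (L), and Lemma B.1(b) and (c) give (U).

For the CvM tests, let $\bar\omega(B)=1$ under bounded weights and $\bar\omega(B)=(\sqrt{Q(B)}\vee\sigma_n)^{-1}$ under variance weights. Let $\tilde T_n$ be the statistic with weights $\bar\omega$, and let $\bar T_n$ be $\tilde T_n$ with $E$ in place of $E_n$. By (4) and (5), $T_{n,p}\asymp\tilde T_n$ with probability approaching one. Put

$$R_{n,j}(B)=\sqrt n\,\bar\omega(B)\big(|E_nm_j1_B|_--|Em_j1_B|_-\big).$$

We have $|R_{n,j}(B)|\le\sqrt n\,\bar\omega(B)|(E_n-E)m_j1_B|$. This is the absolute value of a centered sum with variance at most $\overline Y^2$ and with terms bounded by $2\overline Y$. Bernstein's inequality therefore bounds $E|R_{n,j}(B)|^{2p}$ uniformly in $n$ and $B$.

For each fixed $B$, $P(R_{n,j}(B)\ne0)\to0$. This is trivial if $Q(B)=0$, and otherwise $Em_j1_B$ eventually exceeds a positive constant. The Cauchy-Schwarz inequality and dominated convergence give $E\int|R_{n,j}|^p\,d\mu\to0$. By Minkowski's inequality, $\sqrt n(\tilde T_n-\bar T_n)=o_P(1)$.

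It remains to evaluate $\bar T_n$. With $r=r_n$, Lemmas B.1 and B.2(b) give

$$\bar T_n\le C\,r^{(d+2-\kappa)/(2p)}\times\begin{cases}r^{1+\nu}&\text{for bounded weights,}\\ r^{1+\nu/2}&\text{for variance weights.}\end{cases}$$

Lemma B.2(a), applied with a small multiple of $r$, gives the matching lower bounds. For variance weights this requires $r^\nu\ge C\sigma_n^2$. That holds eventually whenever $r\ge n^{-2/(d+\kappa+4)}$, and hence at and above the claimed rate. Comparing $\sqrt n\,\bar T_n$ with $\hat c_n$ gives the result. ∎

*Proof of Theorem 4.3.* Apply Lemma B.3 with $\xi=d$. For a small $c'>0$, the set $S_{cr}$ contains $x_0+c'r(\mathcal X-x_0)$. It therefore contains a ball and a cube with volumes of order $r^d$, which gives (L). For (U), take a window with a negative population moment. By Lemma B.1(c), $B\cap\mathcal X\subseteq S_{Cr}$.

In case (a), reflect coordinates so that every $v_l>0$. Then $b_1$ is increasing in each coordinate near $x_0$. Let $t=2Cr/\min_lv_l$, and let $e_l$ be the $l$th coordinate vector. For $y\in B\cap\mathcal X$, the point $y+te_l$ lies in $\mathcal X$ and has $\ell\ge tv_l>Cr$, so it is not in $B$. Thus each coordinate of $y$ is within $t$ of the upper endpoint of the corresponding side of $B$. It follows that $Q(B)\le Ct^d\le Cr^d$.

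In case (b), let $B$ have center $\tilde x\in\mathcal X$ and radius or half-width $h$. Then $B\cap\mathcal X$ contains $\tilde x+t(\mathcal X-\tilde x)$ for $t=\min\{h/2,1\}$. But $S_{Cr}$ lies in the slab $\{0\le v'u\le Cr\}$. Hence $h\le Cr$ and $Q(B)\le Cr^d$. ∎

## Appendix C: Proofs for Section 5

*Proof of Theorem 5.1.* Choose $f\in\mathcal F_\gamma(1)$ with $\int|f|_-^2dQ\le1/n$ and $\max_{\mathcal X}|f|_-\ge\delta_\gamma(n^{-1/2},Q)/2$. Let $Y_i\in\{-1,1\}$ have conditional mean $tf$ under $P$ and $t\max\{f,0\}$ under $P'$. Then $P'$ satisfies the null. The $\chi^2$ divergence of $P$ from $P'$ is $t^2\int|f|_-^2dQ\le t^2/n$, and it bounds the Kullback-Leibler divergence. By Pinsker's inequality, the two rejection probabilities differ by at most $t$. ∎

The proof of Theorem 5.2 uses two lemmas. For $w\in\mathbb R^d$, let

$$Z_w=\{z:\ |w'z|\le1,\ \|z\|\le1\}.$$

**Lemma C.1.** *Suppose that $\mathcal B$ is closed under translations and positive dilations and fills caps. There is a $c_1\in(0,1]$ such that, for every $w$, some window $B_0$ satisfies*

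$$c_1Z_w\subseteq B_0\subseteq\{z:w'z+\|z\|^2\le1\}.$$

*For $w=0$, this holds whether or not $\mathcal B$ fills caps.*

*Proof.* For $w=0$, translate and shrink any window so that it lies in $\mathbb U$ and has the origin in its interior.

For $w\ne0$, consider the ball $D=\{w'z+2\|z\|^2\le1/2\}$ and the half-space $H=\{w'z\ge0\}$. Then

$$\tfrac14Z_w\cap H\subseteq D\cap H\subseteq Z_w.$$

So there is a window $B\subseteq D$ with $\operatorname{vol}(B\cap H)\ge\zeta4^{-d}\operatorname{vol}(Z_w)/2$. By Lemma A.2(b), $B\cap H$ contains $z_0+c_1Z_w$ for some $z_0$, with $c_1$ independent of $w$.

Let $B_0=B-z_0$. Since $z_0\in D\cap H$, we have $w'z_0\ge0$ and $2\|z_0\|^2\le1/2$. For $z\in B$, it follows that

$$w'(z-z_0)+\|z-z_0\|^2\le w'z+2\|z\|^2+2\|z_0\|^2\le1.\qquad∎$$

**Lemma C.2.** *Let $D\subseteq\mathbb U$ be a closed ball of radius at least $1/8$. If $g\in\mathcal F_2(1)$ and $\min_Dg\le-s<0$, then*

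$$\int_D|g|_-^2\,dx\ge cs^{(d+5)/2},$$

*where $c$ depends only on $d$.*

*Proof.* Note that $s\le1$. Let $x_1$ minimize $g$ on $D$, and put $u=x-x_1$.

If $x_1$ is interior to $D$, then $g\le-s+C\|u\|^2$. So $g\le-s/2$ on a subset of $D$ with volume at least $cs^{d/2}\ge cs^{(d+1)/2}$.

Otherwise, $\nabla g(x_1)$ is a bounded nonnegative multiple of the inner unit normal $e$ at $x_1$, and $\|u\|^2\le2e'u$ on $D$. Hence $g\le-s+Ce'u$ on $D$. So $g\le-s/2$ on a cap of depth $cs$, which has volume at least $cs^{(d+1)/2}$. ∎

*Proof of Theorem 5.2.* It is trivial that (ii) implies (iii).

**(i) implies (ii).** Fix $\gamma$ and $K\ge1$, and let $\beta=\min\{\gamma,2\}$. Take $P$ in the set (2), with conditional mean $f$. Let $r=V(P)\in(0,K]$, choose $x_0\in\mathcal X$ with $f(x_0)=-r$, and put $u=x-x_0$.

Let $v=\nabla f(x_0)$ if $\gamma>1$, and $v=0$ otherwise. For a constant $M$ depending only on $(d,\gamma,K)$, we have $\|v\|\le M$ and

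$$q(x):=v'u+M\|u\|^\beta\ \ge\ f(x)+r\ \ge\ 0\qquad\text{on }\mathcal X.\tag{6}$$

*Step 1: a window on which the inequality fails.* Set $h=(r/(4M))^{1/\beta}$ and $w=4hv/r$. Take $B_0$ from Lemma C.1, and let $B=x_0+hB_0$. For $x=x_0+hz\in B$,

$$q(x)=\frac r4(w'z+\|z\|^\beta)\le\frac r4(w'z+\|z\|^2+1)\le\frac r2.$$

By (6), $f\le-r/2$ on $B\cap\mathcal X$.

*Step 2: a lower bound on its probability.* Let $c_2=c_1^2/4$, and define

$$\tilde f(x)=q(x)+M\|u\|^\beta-c_2r.$$

By (6), the minimum of $\tilde f$ on $\mathcal X$ is $\tilde f(x_0)=-c_2r$. If $x\in\mathcal X$ and $\tilde f(x)<0$, then (6) gives

$$M\|u\|^\beta<c_2r\qquad\text{and}\qquad-c_2r<v'u<c_2r.$$

In terms of $z=u/h$, this says that $\|z\|^\beta<c_1^2$ and $|w'z|<c_1^2$. So $z\in c_1Z_w$, and $x\in B$. Therefore $\int|\tilde f|_-^2dQ\le r^2Q(B)$.

The function $\tilde f$ belongs to $\mathcal F_\gamma(C_1)$ for a constant $C_1\ge1$ depending only on $(d,\gamma,K)$. Using $\tilde f/C_1$ in the definition of $\delta_\gamma$ gives

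$$c_2r/C_1\le\delta_\gamma\big(r\sqrt{Q(B)},Q\big).\tag{7}$$

*Step 3: power.* Let $L=\max\{K,2A(A+\bar c)\}$, and take $C=2C_1L/c_2$ in (2). If $r\sqrt{Q(B)}\le L\sigma_n$, then (7) and (1) give $r\le(C/2)\delta_\gamma(\sigma_n,Q)$, contrary to (2). Thus $r\sqrt{Q(B)}>L\sigma_n$. In particular, $\sqrt{Q(B)}>\sigma_n$.

By Step 1, (3) and (4), with probability at least $1-6/n$,

$$T_{n,\infty}\ge\frac{r\sqrt{Q(B)}}{2A}-A\sigma_n>\bar c\,\sigma_n.$$

This proves (ii). For $\gamma\le1$ the argument used only $w=0$, which proves the last claim of the theorem.

**(iii) implies (i).** Suppose that $\mathcal B$ does not fill caps. Along a sequence $\zeta\to0$, there are then caps $D\cap H$ such that every window inside $D$ covers less than a fraction $\zeta$ of the cap. By translating and dilating, we may take

$$D=\{\|x\|\le1/2\},\qquad H=\{e'x\ge1/2-2\varepsilon\},$$

where the unit vector $e$ and $\varepsilon\in(0,1/2]$ depend on $\zeta$. The cap contains a ball of radius $\varepsilon$, and hence a window of volume at least $c\varepsilon^d$. So $\varepsilon\to0$, and we may assume that $\varepsilon\le1/6$. Constants below do not depend on $\zeta$.

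*Step 1: the distribution.* Put $\rho=1/2-\varepsilon$, $D'=\{\|x\|<\rho\}$ and $S=D'\cap H$. Let $\lambda=\varepsilon^d/2^{d+2}$. Let $Q$ have density proportional to

$$1\ \text{ on }\mathbb U\setminus D',\qquad\lambda\ \text{ on }S,\qquad0\ \text{ on }D'\setminus H.$$

The normalizing constant is bounded away from zero and infinity.

Let $Y_i\in\{-1,1\}$ have conditional mean $f(x)=\|x\|^2-\rho^2$. This defines a $P\in\mathcal P_2(2)$ whose conditional variance is bounded away from zero. On the support, $f$ is negative only in $S$, and

$$V(P)=\varepsilon(1-3\varepsilon)\in[\varepsilon/2,\varepsilon].$$

*Step 2: every window carries a weak signal.* A window that misses $S$ has a nonnegative moment.

Suppose next that $B$ meets $S$ and is not contained in $D$. By convexity it contains a point $y$ with $\|y\|=1/2$, and it contains the set $y+(\varepsilon/2)((B\cap S)-y)$. This set lies within $\varepsilon/2$ of $y$. It is therefore in $\mathbb U\setminus D'$, and $f\ge\varepsilon/4$ on it. Up to the normalizing constant,

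$$\int_Bf\,dQ\ge\operatorname{vol}(B\cap S)\big[(\varepsilon/4)(\varepsilon/2)^d-\lambda\varepsilon\big]=0.$$

Finally, suppose that $B\subseteq D$. Then $Q(B\cap S)\le C\lambda\zeta\operatorname{vol}(D\cap H)\le C\lambda\zeta\varepsilon^{(d+1)/2}$, and $|\int_Bf\,dQ|_-\le\varepsilon Q(B\cap S)$. With $\tau^2=\lambda\varepsilon^{(d+5)/2}$, every window thus satisfies

$$\Big|\int_Bf\,dQ\Big|_-\le C\zeta^{1/2}\tau\sqrt{Q(B)}.\tag{8}$$

*Step 3: a bound on $\delta_2$.* Every $x\in\mathcal X$ lies in a closed ball of radius $1/8$ that is contained in $\mathcal X$. If $\|x\|\ge3/4$, use the ball centered at $x-x/(8\|x\|)$. Otherwise, take a hyperplane through $x$ that has the open convex set $D'\setminus H$ on one side, and use the ball tangent to it at $x$ on the other side.

The density is at least $c\lambda$ on $\mathcal X$. Lemma C.2 therefore gives, for every $\sigma>0$,

$$\delta_2(\sigma,Q)\le C(\sigma^2/\lambda)^{2/(d+5)}.\tag{9}$$

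*Step 4: the sample size.* Let $n$ be the smallest integer that is at least $16$ and has $\sigma_n\le\zeta^{1/4}\tau$. As $\zeta\to0$, we have $n\to\infty$ and $\sigma_n/(\zeta^{1/4}\tau)\to1$.

By (9), $\delta_2(\sigma_n,Q)\le C\zeta^{1/(d+5)}\varepsilon$. So $P$ eventually belongs to the set (2) with $\gamma=K=2$, whatever constant is used there. On the other hand, (3), (5) and (8) give

$$T_{n,\infty}\le(A+C\zeta^{1/4})\sigma_n$$

with probability approaching one. Since $\bar c>A$, the power tends to zero along this sequence, and (iii) fails. ∎

*Proof of Theorem 5.3.* (a) By Blaschke's rolling theorem (Schneider, 2014, Section 3.2), there are radii $0<\rho_1\le\rho_2$ with the following property. At each of its boundary points, the body contains a tangent ball of radius $\rho_1$ and is contained in a tangent ball of radius $\rho_2$.

Given $D$ and $H=\{e'x\ge t\}$, use the boundary point with outer normal $e$. Translate and dilate the body so that the outer ball becomes $D$. The point of tangency is then the apex of the cap. The dilation with ratio $\rho_1/\rho_2$ about the apex maps $D$ onto the inner ball and maps $D\cap H$ into itself. The window therefore covers at least a fraction $(\rho_1/\rho_2)^d$ of the cap.

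(b) Let $D=\mathbb U$ and $H=\{e'x\ge1-\varepsilon\}$, so that $\operatorname{vol}(D\cap H)\asymp\varepsilon^{(d+1)/2}$. If $B\subseteq D$, then

$$B\cap H\subseteq\{x\in B:\ e'x\ge\max_{y\in B}e'y-\varepsilon\}.$$

For boxes, take $e=(1,\dots,1)'/\sqrt d$. For a fixed polytope, take a unit vector $e$ that is maximized at a single vertex. In either case, the set on the right lies in a translate of a fixed cone truncated at height $\varepsilon$, which has volume $C\varepsilon^d$. The fraction covered is at most $C\varepsilon^{(d-1)/2}$, and this tends to zero. ∎

*Proof of Theorem 5.4.* (a) For some $K$, both $\bar m_j(\theta,\cdot)$ belong to $\mathcal F_\gamma(K)$ for all $\theta\in\Theta$. Let $r=\max_j\max_{\mathcal X}|\bar m_j(\theta,x)|_-$. The moments are affine in $\theta$, so

$$\theta+\frac{r}{r+1/4}(\theta^*-\theta)\in\Theta_0.$$

Hence $\operatorname{dist}(\theta,\Theta_0)\le4r\operatorname{diam}(\Theta)$. Now apply Theorem 5.2 to the moment with the larger violation.

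(b) Take $Y_i$ from the proof of Theorem 5.1, and set $W_i^H=Y_i$ and $W_i^L=-1$. Then $0\in\Theta_0(P')$, and $P\in\mathcal P(Q)$ with $\theta^*=(-3/4,0')'$. At the point $x_0$ of largest violation, every $\theta\in\Theta_0(P)$ has $(1,x_0')\theta\le-V(P)$. So

$$\|\theta\|\ge V(P)/\sqrt2\ge(t/3)\,\delta_\gamma(n^{-1/2},Q).$$

(c) Since $\mathcal F_\gamma(1)\subseteq\mathcal F_2(C)$, Lemma C.2 with $D=\mathbb U$ gives the upper bound. For the lower bound, let $f(x)=(1-x_1-s)/2$, where $x_1$ is the first coordinate and $s\in(0,1)$. This function belongs to $\mathcal F_\gamma(1)$, its violation is $s/2$, and $\int|f|_-^2dQ\le Cs^{(d+5)/2}$. ∎
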